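# Sharp identification of causal effects in confounded principal strata with negative controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Principal causal effects compare potential outcomes among units that share the same potential values of an intermediate variable. When the treatment is confounded by unmeasured variables, negative controls can identify these effects, but only under further restrictions on the outcome. In this paper, we determine what a pair of negative controls reveals without such restrictions, with or without monotonicity. When the negative control exposure is continuous, we show that the usual negative control, completeness and bridge assumptions are exactly as informative about the joint law of the potential values as a randomized trial that records the negative controls and the natural treatment. This gives explicit sharp bounds on all principal causal effects. When the negative controls are categorical, the same assumptions can be strictly more informative. We obtain explicit sharp bounds for binary negative controls, and give a condition under which the bounds equal those available if the confounder were measured. For general categorical negative controls, we show that the identified set can be an arbitrary finite subset of an interval, and that deciding whether the data determine the sign of an effect is NP-hard. We also provide valid bounds computable by linear programming. Two numerical examples illustrate the results.

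## 1 Introduction

In studies with non-compliance, truncation by death or a surrogate endpoint, the treatment affects an intermediate variable as well as the outcome. Frangakis and Rubin (2002) classify units by the joint potential values of the intermediate variable and define causal effects within the resulting principal strata. The complier average causal effect (Angrist et al., 1996) and the survivor average causal effect are examples. These parameters are cross-world: they involve potential values under both treatment levels, so even randomization does not identify them.

Under an ignorable treatment assignment, the limits of the data are well understood. Zhang and Rubin (2003), Imai (2008) and Lee (2009) derive bounds by trimming the outcome distribution. Long and Hudgens (2013) narrow such bounds with covariates, and Ji et al. (2023) treat general cross-world parameters. These bounds are the benchmark for analyses that add auxiliary variables (Ding et al., 2011; Jiang and Ding, 2021) or sensitivity parameters (Chen et al., 2026).

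Less is known when the principal strata are confounded with the treatment. Schwartz et al. (2012) propose a sensitivity analysis, and Kédagni (2023) uses a proxy for a confounded instrument. Luo et al. (2022) bring in the negative control framework of Miao et al. (2018). They identify principal causal effects under monotonicity, assuming that the treatment is ignorable for the outcome given the stratum and covariates, and that the negative controls satisfy exclusion or linearity restrictions in the outcome model. They note that bounds are hard to obtain in this setting and that the usual check of monotonicity is invalid. They leave open the cases where monotonicity fails or the confounder affects the outcome directly.

To our knowledge, the sharp identified set under the negative control assumptions has not been determined for these parameters. Ghassami et al. (2023) bound average and mediation effects when completeness fails. Peña (2023) bounds probabilities of benefit and harm with one proxy. Kuroki and Pearl (2014) recover the confounder's distribution under an additional conditional independence. Schott (2026) identifies the joint law of the proxies and one potential outcome. One can insert this last law into the bounds for randomized trials, but it is not clear that the result is sharp. The assumptions concern an unobserved confounder, and completeness limits what that confounder can be.

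In this paper, we show that the answer depends on the type of negative control. We first prove that, with a continuous negative control exposure, the trial bounds are sharp for all cross-world parameters that are continuous in total variation. We then show that this fails for categorical negative controls. The sharp bounds remain explicit in the binary case, but in general the identified set is disconnected and NP-hard to approximate. Finally, we give a linear programming relaxation and state the assumptions under which it is sharp. Proofs are in the supplementary material.

## 2 Notation and assumptions

Let $Z$ be a binary treatment, $S$ a binary intermediate variable and $Y$ a real outcome. Write $V_z=(S_z,Y_z)$ for the potential values under treatment $z$, with $(S,Y)=V_Z$ and $E|Y_z|<\infty$. If the outcome is truncated by death, set $Y_z=0$ when $S_z=0$. The principal stratum is $G=(S_0,S_1)$. Its values $(1,1)$, $(0,1)$, $(0,0)$ and $(1,0)$ are the always-takers ($ss$), compliers, never-takers and defiers. The principal causal effects are
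$$\Delta_g=E(Y_1-Y_0\mid G=g).$$

Let $U$ be an unmeasured confounder, $A$ a negative control exposure and $W$ a negative control intermediate variable. All variables take values in standard Borel spaces. All statements are made at a fixed value of the remaining covariates, which we omit. We write
$$T=(Z,A),\qquad R=(W,V_0,V_1),\qquad D=(Z,A,W).$$

**Assumption 1 (Monotonicity).** $S_1\ge S_0$.

This assumption is optional. Unless stated otherwise, each result holds both with and without it.

**Assumption 2 (Negative control).** $(Z,A)\perp\!\!\!\perp (W,S_0,S_1,Y_0,Y_1)\mid U$.

Assumption 2 is the negative control assumption with $(S,Y)$ as the response. It allows $U$, $W$ and $G$ to affect the outcome in any way. It excludes a direct effect of $A$ on the outcome, as does the nonparametric theorem of Luo et al. (2022).

**Assumption 3 (Completeness).** For $z=0,1$ and every square-integrable $f$, $E\{f(U)\mid Z=z,A\}=0$ almost surely implies $f(U)=0$ almost surely.

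Taking $f$ to be an indicator shows that Assumption 3 implies $0<\mathrm{pr}(Z=1\mid U)<1$.

**Assumption 4 (Confounding bridge).** There is a countable class of bounded functions $\phi$ whose expectations determine the law of $(W,S,Y)$, such that for each $\phi$ and $z$ some square-integrable $h_\phi(z,W)$ satisfies
$$E\{\phi(W,V_z)\mid U\}=E\{h_\phi(z,W)\mid U\}.\tag{1}$$

Luo et al. (2022) use (1) with $\phi=S$. Allowing $\phi$ to depend on $W$ follows the extended bridge functions of Schott (2026). Assumption 4 holds whenever $U$ takes finitely many values and the laws of $W$ given $U$ are linearly independent.

We call the laws of $(T,W,V_0)$ and $(T,W,V_1)$ the *single-world laws*. Their identification is essentially known from the two papers just cited.

**Proposition 1.** *Under Assumptions 2–4, the single-world laws are identified by $E\{\phi(W,V_z)\mid T\}=E\{h_\phi(z,W)\mid T\}$, where $h_\phi$ is any square-integrable solution of $E\{\phi(W,S,Y)-h_\phi(z,W)\mid Z=z,A\}=0$.*

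A *model* is a joint law of $(U,T,R)$, where the state space of $U$ is not fixed in advance. It is *admissible* if it satisfies the assumptions in force and reproduces the observed law. The identified set of $\Delta_g$ consists of its values over admissible models with $\mathrm{pr}(G=g)>0$. The sharp bounds are the infimum and supremum of this set.

Let $\mathcal Q$ be the set of all laws of $(T,R)$ that have the true single-world laws and satisfy Assumption 1 if it is imposed. This is what one would learn from an infinitely large trial that records $D$ at baseline and then randomizes the treatment, with $Z$ read as the treatment a unit would naturally have received. By Proposition 1, every admissible law of $(T,R)$ lies in $\mathcal Q$. We next ask whether the converse holds.

## 3 Identification

### 3.1 Sharp bounds with a continuous negative control exposure

**Assumption 5 (Continuous exposure).** $A$ takes values in an open subset of a Euclidean space, and its density given $(Z,U)$ is positive and continuous in $a$.

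Assumption 5 places no restriction on the types of $U$, $W$ and $Y$.

**Theorem 1.** *Suppose that Assumptions 2, 3 and 5 hold. For every $Q\in\mathcal Q$ and $\varepsilon>0$, there is a model such that:*

*(i) Assumptions 2, 3 and 5 hold, and so does Assumption 1 if it is imposed;*

*(ii) the single-world laws, and hence the observed law, are exactly the true ones;*

*(iii) every bridge equation (1) of the true model holds with the same bridge function;*

*(iv) the law of $(Z,R)$ is within $\varepsilon$ of its law under $Q$ in total variation.*

Theorem 1 says that, up to closure, the assumptions add no cross-world information to the single-world laws. It covers principal causal effects, probabilities of causation and the distribution of $Y_1-Y_0$. Without Assumption 1, the proof does not require $S$ to be binary.

The obvious way to reproduce $Q$ is to take $(Z,A)$ itself as the confounder, but this violates both positivity and completeness. Our proof instead adds to the true confounder finitely many classes that nearly reveal $(Z,A)$. Conditional expectation given a continuous $A$ is a compact operator, so the densities of the new classes can be placed outside its range, and this preserves completeness. Canay et al. (2013) and Andrews (2017) also study how completeness behaves under changes of a distribution. Here the observed law and all bridge equations must be kept exactly.

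We now compute the bounds. Fix $g=(s_0,s_1)$, excluding defiers under Assumption 1. Let $p_z=\mathrm{pr}(S_z=s_z\mid D)$, and let $q_z(\cdot)$ be the quantile function of $Y_z$ given $(S_z=s_z,D)$. Both are identified by Proposition 1. Without Assumption 1, put
$$\pi_-=\max(p_0+p_1-1,0),\qquad \pi_+=\min(p_0,p_1).$$
With Assumption 1, put $\pi_-=\pi_+=\min(p_0,p_1)$ for always-takers and never-takers, and $\pi_-=\pi_+=p_0+p_1-1$ for compliers. For $0<r<\pi_+$, define
$$d_L(r)=q_1(r/p_1)-q_0(1-r/p_0),\qquad d_U(r)=q_1(1-r/p_1)-q_0(r/p_0),$$
and let
$$\Psi_L(\lambda)=E\left[\int_0^{\pi_-}\{d_L(r)-\lambda\}\,dr+\int_{\pi_-}^{\pi_+}\min\{d_L(r)-\lambda,0\}\,dr\right].$$
Define $\Psi_U$ in the same way, with $d_U$ and $\max$ in place of $d_L$ and $\min$.

**Theorem 2.** *Suppose that Assumptions 2–5 hold and $E(\pi_+)>0$. Then the identified set of $\Delta_g$ is an interval with endpoints*
$$\Delta_g^L=\sup\{\lambda:\Psi_L(\lambda)\ge0\},\qquad \Delta_g^U=\inf\{\lambda:\Psi_U(\lambda)\le0\}.\tag{2}$$
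*The sharp bounds on $\mathrm{pr}(G=g)$ are $E(\pi_-)$ and $E(\pi_+)$.*

The trimming argument behind (2) is that of Zhang and Rubin (2003) and Lee (2009). The new content is sharpness under unmeasured confounding. The endpoints need not be attained.

Theorem 2 has two further consequences. First, under monotonicity, $\Delta_{ss}$ is point identified only if $Y_1$ is degenerate given $(S_1=1,D)$ wherever always-takers and compliers are both present. Additional restrictions such as those of Luo et al. (2022) are therefore necessary for point identification outside this case. Second, monotonicity implies
$$\mathrm{pr}(S_1=1\mid Z,A,W)\ge \mathrm{pr}(S_0=1\mid Z,A,W),\tag{3}$$
where both sides are identified. When (3) holds, the data are compatible with an arbitrarily small proportion of defiers.

### 3.2 Sharp bounds with a categorical confounder

**Assumption 6 (Categorical confounder).** $U$ takes a finite number $k$ of values, and the $k$ laws of $W$ given $U$ are linearly independent.

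An important case is the *square setting* of Miao et al. (2018) and Shi et al. (2020). Here $A$ and $W$ have $k$ levels, and the matrices $M_z=\{\mathrm{pr}(W=w\mid Z=z,A=a)\}_{a,w}$ are invertible. In this setting Assumption 6 follows from Assumptions 2 and 3, because completeness allows at most $k$ values of $U$ and $M_z$ has rank $k$. For other types of $A$ and $W$, Assumption 6 is an additional restriction, which includes completeness of $W$ for $U$.

Define the *profile* of a subpopulation as the pair formed by its laws of $(W,V_0)$ and $(W,V_1)$. Let $\nu(t)$ be the profile of $\{T=t\}$. We use three identified sets:

- $\mathcal L$ is the smallest affine space that contains $\nu(T)$ almost surely.
- $\mathcal I$ is the closed convex hull of the support of $\nu(T)$.
- $\mathcal O$ is the set of points of $\mathcal L$ that are pairs of probability laws. Under Assumption 1, we also require $\{W\in B,S_1=1\}$ to have at least the probability of $\{W\in B,S_0=1\}$ for every $B$.

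For $\nu\in\mathcal O$, let $\Gamma(\nu)$ be the set of laws of $R$ with profile $\nu$ that satisfy Assumption 1 if it is imposed.

**Proposition 2.** *Under Assumptions 2, 3 and 6, $\mathcal L$ has dimension $k-1$, and the admissible models are exactly those obtained as follows. Choose a simplex with vertices $\nu_1,\dots,\nu_k\in\mathcal O$ that contains $\mathcal I$. Let $\mathrm{pr}(U=u\mid T)$ be the barycentric coordinates of $\nu(T)$. Choose the law of $R$ given $(T,U=u)$ to be a fixed member of $\Gamma(\nu_u)$.*

Nested simplices are familiar from nonnegative matrix factorization (Cohen and Rothblum, 1993), and related geometry appears in the partial identification of mixtures (Henry et al., 2014). The choice of simplex has no effect on average causal effects, but it does affect principal causal effects.

**Theorem 3.** *Suppose that Assumptions 2, 3 and 6 hold and that $\mathcal I$ is a simplex. Let $U^*$ be the confounder obtained by choosing $\mathcal I$ in Proposition 2. Then every admissible law of $(T,R)$ arises with the confounder $U^*$, and the sharp bounds are those of Theorem 2 with $D$ replaced by $(U^*,W)$. The set $\mathcal I$ is a simplex in each of the following cases:*

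*(i) $k=2$;*

*(ii) $\operatorname{ess\,sup}\mathrm{pr}(U=u\mid Z,A)=1$ for every $u$. In this case the sharp bounds equal those that would be available if $U$ were measured.*

For binary negative controls, Theorem 3 has a simple form. Let $w_-$ and $w_+$ be the smallest and largest values of $\mathrm{pr}(W=1\mid T=t)$ over the four values of $t$. The two classes of $U^*$ have the profiles of the subgroups attaining these values, and the second class has probability $\{\mathrm{pr}(W=1)-w_-\}/(w_+-w_-)$.

Condition (ii) is a version of separability (Donoho and Stodden, 2003). It holds if, in one treatment arm, $A$ is normal given $U$ with a common covariance matrix and with $k$ distinct means that are all vertices of their convex hull. The noise in $A$ may be arbitrarily large.

### 3.3 The identified set with general categorical negative controls

When $k\ge3$, the set $\mathcal I$ need not be a simplex, and the identified set need not be an interval.

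**Theorem 4.** *Let $F$ be a satisfiable Boolean formula in conjunctive normal form, with $N$ variables and $M$ clauses, no clause repeating a variable. Let $|c_0|\le1/2$, and let $c_1,\dots,c_N\ge0$ have sum less than $1/2$. There is an observed law in the square setting, with binary $Y$ and $k=3N+M$, for which the identified set of $\Delta_{ss}$ under Assumptions 2–4 is*
$$\Big\{c_0+\sum_{i=1}^Nc_ib_i:\ b\in\{0,1\}^N\text{ satisfies }F\Big\}.\tag{4}$$
*For rational $c_i$, this law can be written down in polynomial time.*

The proof adapts the construction that Vavasis (2009) uses to show that exact nonnegative matrix factorization is NP-hard. We embed it in a square two-arm study, and arrange that each admissible simplex determines a single prescribed value of $\Delta_{ss}$.

**Theorem 5.** *In the square setting with binary $Y$, the following statements hold under Assumptions 2–4.*

*(i) Every nonempty finite subset of $(-1/4,1/4)$ is the identified set of $\Delta_{ss}$ for some observed law.*

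*(ii) Given the observed law, it is NP-hard to decide whether the identified set is $\{-1/5\}$ or $\{-1/5,1/5\}$. Hence it is NP-hard to decide whether the sign of $\Delta_{ss}$ is identified, and to compute the sharp upper bound with error less than $1/5$.*

*(iii) It is NP-hard to decide whether an observed law is compatible with Assumption 1, even among laws that satisfy (3).*

*(iv) For every set of the form (4) and every $\varepsilon>0$, there is a nonempty open set of observed laws whose identified sets are within Hausdorff distance $\varepsilon$ of it.*

In contrast to Theorem 2, part (ii) shows that no formula computable in polynomial time gives the sharp bounds for all $k$, unless P = NP. The construction for part (iii) shows that categorical data can refute monotonicity even when every observed subgroup satisfies (3). Part (iv) shows that disconnected identified sets are not confined to exceptional laws.

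## 4 Computation

In view of Theorem 5, it is useful to have a tractable relaxation. In the square setting, let $B=M_1M_0^{-1}$. Let $\mathcal Q_{\rm lin}$ be the set of $Q\in\mathcal Q$ such that
$$Q(R\in\cdot\mid Z=1,A=a')=\sum_aB_{a'a}\,Q(R\in\cdot\mid Z=0,A=a)\quad\text{for all }a'.\tag{5}$$

**Proposition 3.** *Suppose that Assumptions 2 and 3 hold in the square setting.*

*(i) $\mathcal Q_{\rm lin}$ contains every admissible law of $(T,R)$, and contains no other law if $\mathcal I$ is a simplex.*

*(ii) $\mathcal Q_{\rm lin}$ is exactly the set of admissible laws if Assumption 3 is weakened to the following condition: each function $\mathrm{pr}(Z=1,A=a'\mid U)$ is a linear combination of the functions $\mathrm{pr}(Z=0,A=a\mid U)$.*

The condition in (ii) is a treatment bridge assumption, in the spirit of Kallus et al. (2021) and Cui et al. (2024). For categorical $Y$, the set $\mathcal Q_{\rm lin}$ is a polytope described by polynomially many constraints, and $\Delta_g$ is a ratio of linear functions on it. Its extreme values are therefore given by two linear programs (Charnes and Cooper, 1962). These bounds are never wider than (2).

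## 5 Numerical illustrations

We first compare Theorems 2 and 3 at one observed law. Let $U$ be Bernoulli$(1/2)$ and $S_0=S_1=U$. Given $U$, let $A$ and $W$ be independent $N(\delta U,1)$ variables with $\delta>0$. Let $\mathrm{pr}(Z=1\mid A,U,R)=\Phi(A)$, where $\Phi$ is the standard normal distribution function.

Suppose that monotonicity is not assumed. Under Assumptions 2–5, the sharp upper bound on the proportion of defiers is
$$E\min\{\mathrm{pr}(U=1\mid D),\mathrm{pr}(U=0\mid D)\}=\Phi(-\delta/\sqrt2).$$
This is about $0.24$ at $\delta=1$ and tends to $1/2$ as $\delta\to0$. If Assumption 6 is added, Theorem 3(ii) identifies the proportion of defiers as zero for every $\delta>0$. Thus two sets of assumptions that give the same average causal effect can give very different conclusions about principal strata.

We next take three-level negative controls, with probabilities proportional to the entries of Table 1.

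**Table 1.** An observed law whose identified set has two points. When $W=2$ or $3$, all units have $S=Z$ and $Y=0$.

| $Z$ | $A$ | $W=1,S=1,Y=1$ | $W=1,S=1,Y=0$ | $W=1,S=0,Y=0$ | $W=2$ | $W=3$ |
|---|---|---|---|---|---|---|
| 0 | 1 | 0 | 0 | 16 | 0 | 8 |
| 0 | 2 | 20 | 12 | 32 | 32 | 48 |
| 0 | 3 | 5 | 3 | 8 | 8 | 4 |
| 1 | 1 | 8 | 8 | 0 | 16 | 8 |
| 1 | 2 | 48 | 16 | 0 | 32 | 48 |
| 1 | 3 | 4 | 12 | 0 | 8 | 4 |

For $\Delta_{ss}$, the trial bounds (2) are $[-5/24,5/24]$, and the linear programs give $[-1/8,1/8]$. The identified set is $\{-1/8,1/8\}$. The data therefore establish a nonzero effect among always-takers, and so refute the exclusion restriction, although both intervals contain zero. Details are in Section S2.

## 6 Discussion

We have characterized what a pair of negative controls reveals about principal causal effects when the treatment, strata and outcome share an unmeasured confounder. The resulting bounds show how much of a point estimate is due to the data and how much to additional outcome restrictions.

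Several questions remain. First, our results concern identification. With continuous negative controls, estimating (2) involves ill-posed integral equations, and Theorem 3(ii) can rely on the tails of $A$. We have not developed inference for either case. Second, if $U$ is continuous and both negative controls are assumed complete, the bounds (2) remain valid, but we do not know the sharp set. Finally, it would be of interest to allow a direct effect of $A$ on the outcome.

# Supplementary Material

## S1 Proofs of propositions and theorems

### S1.1 The proof of Proposition 1

By Assumption 2,
$$E\{\phi(W,S,Y)-h_\phi(z,W)\mid Z=z,A\}=E\{f(U)\mid Z=z,A\},$$
where $f(U)=E\{\phi(W,V_z)-h_\phi(z,W)\mid U\}$. A solution therefore exists by Assumption 4, and every solution has $f(U)=0$ by Assumption 3. Averaging $f(U)$ given $T$ gives the stated formula. The class of functions $\phi$ is countable and determining, so the law of $(W,V_z)$ given $T$ is identified almost surely. $\square$

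### S1.2 Lemmas

The *margins* of a finite measure for $R$ are its margins for $(W,V_0)$ and $(W,V_1)$. The measure is *monotone* if it is carried by $\{S_1\ge S_0\}$. We write $\|\mu\|$ for the total mass of $|\mu|$.

**Lemma S1.** *(i) Finite measures $\alpha_0$ for $(W,V_0)$ and $\alpha_1$ for $(W,V_1)$ with a common $W$-margin are the margins of some measure for $R$. This measure can be taken monotone if and only if $\alpha_0(W\in B,S_0=1)\le\alpha_1(W\in B,S_1=1)$ for all $B$. Its $(W,G)$-margin is then determined.*

*(ii) Let $P$, $P'$ and $Q$ be finite measures for $R$, where $Q$ has the margins of $P$. There is a measure $Q'$ with the margins of $P'$ such that $\|Q'-Q\|\le7\|P'-P\|$. If $P$, $P'$ and $Q$ are monotone, $Q'$ can be taken monotone.*

*Proof.* (i) In general, make $V_0$ and $V_1$ independent given $W$. In the monotone case, the measures of $W$ among always-takers, never-takers and compliers must be
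$$\alpha_0(\cdot,S_0=1),\qquad \alpha_1(\cdot,S_1=0),\qquad \alpha_1(\cdot,S_1=1)-\alpha_0(\cdot,S_0=1).$$
If the last is nonnegative, draw each $Y_z$ from its law given $(W,S_z)$ under $\alpha_z$.

(ii) For a function $H$ of $R$, let $r_H=\min(1,dP'_H/dP_H)$, using the absolutely continuous part of the $H$-margin $P'_H$. Define $Q^-$ by multiplying $Q$ by $r_{(W,V_0)}r_{(W,V_1)}$, and also by $r_{(W,G)}$ in the monotone case.

For each $H$ used, $Q_H=P_H$; for $H=(W,G)$ this follows from (i). Hence $Q^-_H\le P'_H$, and $\|Q-Q^-\|\le3\|P'-P\|$. The two margins of $P'-Q^-$ are thus nonnegative and have a common $W$-margin. In the monotone case they satisfy the inequality in (i), because $Q^-_{(W,G)}\le P'_{(W,G)}$.

Join them by (i), and add the result to $Q^-$ to obtain $Q'$. The added mass is at most $4\|P'-P\|$. $\square$

**Lemma S2.** *Let $\mathcal A$ be an open subset of a Euclidean space, and let $p(a\mid u)\ge0$ be jointly measurable with $\int p(a\mid u)\,da\le1$. Define $K:L^2(P_U)\to L^1(\mathcal A)$ by $Kf(a)=E\{f(U)p(a\mid U)\}$. Let $\chi_1,\dots,\chi_J,\psi\in L^1(\mathcal A)$ with $\psi>0$. Then there are continuous functions $e_j:\mathcal A\to[1,2]$ such that no nontrivial linear combination of the functions $\chi_j+\psi e_j$ lies in the range of $K$.*

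*Proof.* The map $u\mapsto p(\cdot\mid u)$ is bounded and measurable into the separable space $L^1(\mathcal A)$. It is therefore a mean-square limit of maps taking finitely many values. By the Cauchy–Schwarz inequality, $K$ is a norm limit of finite-rank operators, so it is compact.

Suppose that $e_1,\dots,e_{j-1}$ have been chosen. The sum of the range of $K$ and the span of $\{\chi_i+\psi e_i:i<j\}$ is contained in a countable union of compact sets $C_n\subset L^1(\mathcal A)$. The space $\mathcal E$ of continuous functions $\mathcal A\to[1,2]$ is complete in the supremum norm, and each set $\{e\in\mathcal E:\chi_j+\psi e\in C_n\}$ is closed.

Each of these sets has empty interior. Indeed, every ball of $\mathcal E$ contains a sequence $e(a)+\eta\sin(ma_1)$, $m\ge1$, with $\eta>0$. By the Riemann–Lebesgue lemma, $\psi(a)\sin(ma_1)$ tends weakly to zero, while its norm is at least $\int\psi\sin^2(ma_1)\to\|\psi\|_1/2$. It therefore has no convergent subsequence in $L^1$.

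Baire's theorem gives an $e_j$ outside all these sets, and the result follows by induction. $\square$

**Lemma S3 (Vavasis, 2009, Lemma 1 of the arXiv version).** *Exactly two triangles lie in $[0,1]^2$ and contain the four points $(0,1/2)$, $(1,1/2)$, $(1/2,3/4)$ and $(1/2,1/4)$. They are*
$$\Sigma^0=\mathrm{conv}\{(0,0),(0,1),(1,1/2)\},\qquad \Sigma^1=\mathrm{conv}\{(1,0),(1,1),(0,1/2)\}.$$

We call the four points left, right, top and bottom, respectively.

### S1.3 The proof of Theorem 1

Fix $0<\varepsilon<1/5$. Let $\mathcal T=\{0,1\}\times\mathcal A$ be the state space of $T$, and let $p(t\mid u)$ be the density of $T$ given $U=u$. After discarding a null set of $u$, Assumptions 3 and 5 make this density positive and continuous in $t$.

*Step 1: approximating the density from below.* The law of $\log p(\cdot\mid U)$ is tight on the Polish space $C(\mathcal T)$ with locally uniform convergence. By the Arzelà–Ascoli theorem, there is a set $\mathcal U_0$ with $\mathrm{pr}(U\in\mathcal U_0)>1-\varepsilon$ over which these functions are equicontinuous and pointwise bounded. Hence $\underline p(t)=\inf_{u\in\mathcal U_0}p(t\mid u)$ is positive, continuous and integrable.

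Choose a compact $\mathcal T_0$ with $\mathrm{pr}(T\in\mathcal T_0)>1-\varepsilon$. Cover it by open sets $O_1,\dots,O_J$, each within one treatment arm $z_j$, with points $t_j\in O_j$ such that
$$1-\varepsilon\le p(t\mid u)/p(t_j\mid u)\le(1-\varepsilon)^{-1}\qquad(t\in O_j,\ u\in\mathcal U_0).$$
Take nonzero continuous functions $\chi_j\ge0$, compactly supported in $O_j$, whose sum is at most one and equals one on $\mathcal T_0$. Put
$$\kappa_j(u)=p(t_j\mid u)1(u\in\mathcal U_0),\qquad w_j(t)=(1-\varepsilon)^2\chi_j(t)+\delta\,\underline p(t)e_j(t),$$
where $\delta=\varepsilon/\{4J\sup_{j,u}\kappa_j(u)\}>0$.

Choose the continuous functions $e_j:\mathcal T\to[1,2]$ by applying Lemma S2 in each arm. Then no nontrivial combination of the $w_j(z,\cdot)$ lies in the range of $K_zf(a)=E\{f(U)p(z,a\mid U)\}$.

The functions $\rho_j(t,u)=w_j(t)\kappa_j(u)/p(t\mid u)$ satisfy
$$\sum_j\rho_j(t,u)\le1-\varepsilon/2,\qquad \rho_j(t,u)\ge\gamma_j(t,u):=(1-\varepsilon)^3\chi_j(t)1(u\in\mathcal U_0).\tag{S1}$$
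Moreover, $\sum_jE(\gamma_j)\ge(1-\varepsilon)^3(1-2\varepsilon)\ge1-5\varepsilon$.

*Step 2: a new confounder.* Add new points $1,\dots,J$ to the state space of $U$. Given $(T,U,R)$, set $\widetilde U=j$ with probability $\rho_j(T,U)$, and set $\widetilde U=U$ otherwise. Then
$$\mathrm{pr}(T\in dt,R\in dr,\widetilde U=j)=w_j(t)\,dt\;E\{\kappa_j(U)1(R\in dr)\}.$$
Thus $T$ and $R$ are independent given $\widetilde U=j$. Given an old value $\widetilde U=u$, they are again independent, and the density of $T$ is proportional to $p(t\mid u)-\sum_jw_j(t)\kappa_j(u)$. This function and each $w_j$ are positive and continuous in $t$. Hence Assumptions 2 and 5 hold for $\widetilde U$.

Since $R\perp\!\!\!\perp\widetilde U\mid U$, every equation (1) also holds given $\widetilde U$.

*Step 3: completeness.* Let $f(\widetilde U)$ be square-integrable with $E\{f(\widetilde U)\mid Z=z,A\}=0$. By (S1), $\mathrm{pr}(\widetilde U=U\mid U)\ge\varepsilon/2$, so $f(U)$ is square-integrable. Multiplying the conditional expectation by the density of $T$ gives
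$$K_zf(a)+\sum_jw_j(z,a)\,E[\{f(j)-f(U)\}\kappa_j(U)]=0\quad\text{for almost every }a.$$
By the choice of the $e_j$, all $J$ coefficients vanish, and then $K_zf=0$. Assumption 3 for $U$ gives $f(U)=0$. Since $E\{\kappa_j(U)\}>0$, each $f(j)=0$ as well. Thus Assumption 3 holds for $\widetilde U$.

*Step 4: changing the cross-world law.* Define finite measures for $R$ by
$$P_j=\mathrm{pr}(R\in\cdot,\widetilde U=j),\quad P_j^\circ=E\{\chi_j(T)1(R\in\cdot)\},\quad Q_j^\circ=E_Q\{\chi_j(T)1(R\in\cdot)\}.$$
Because $Q\in\mathcal Q$, the measures $P_j^\circ$ and $Q_j^\circ$ have the same margins. Both $\rho_j$ and $\chi_j$ dominate $\gamma_j$, and each family sums to at most one. Therefore
$$\sum_j\|P_j-P_j^\circ\|\le\sum_jE|\rho_j-\chi_j|\le10\varepsilon.$$
Lemma S1(ii) gives measures $Q_j$ with the margins of $P_j$, monotone if required, such that $\sum_j\|Q_j-Q_j^\circ\|\le70\varepsilon$.

Replace the law of $R$ given $(T,\widetilde U=j)$ by $Q_j/\|Q_j\|$, and change nothing else. This preserves Assumption 2 and the laws of $(\widetilde U,T,W,V_z)$ for $z=0,1$. Parts (i)–(iii) follow.

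For (iv), compare the new law of $(Z,R)$ with its law under $Q$. Besides the $70\varepsilon$ above, there are three contributions. Old values of $\widetilde U$ have mass at most $5\varepsilon$. The events $\{\widetilde U=j,Z\ne z_j\}$ have total mass at most $5\varepsilon$ and contribute at most $10\varepsilon$. Finally, $E_Q\{1-\sum_j\chi_j(T)\}\le\varepsilon$. The distance is at most $86\varepsilon$, and $\varepsilon$ was arbitrary. $\square$

### S1.4 The proof of Theorem 2

We first optimize over $\mathcal Q$. For $Q\in\mathcal Q$, the probability $\pi=Q(G=g\mid D)$ lies in $[\pi_-,\pi_+]$. Given $D$, the stratum is a subset of mass $\pi$ of $\{S_z=s_z\}$. The integral of $Y_z$ over such a subset lies between its integrals over the lowest and the highest part of that mass. Hence
$$E_Q\{(Y_1-Y_0-\lambda)1(G=g)\mid D\}\ge\int_0^\pi\{d_L(r)-\lambda\}\,dr.\tag{S2}$$

Every measurable choice of $\pi\in[\pi_-,\pi_+]$ is attained, with equality in (S2). To see this, fill in the $2\times2$ table of $G$ given $D$. Assign to stratum $g$ the quantiles of $Y_1$ with levels in $(0,\pi/p_1)$ and those of $Y_0$ with levels in $(1-\pi/p_0,1)$. Assign the remaining quantiles of $Y_z$ to the other stratum with $S_z=s_z$. When $S_z\ne s_z$, draw $Y_z$ from its identified law.

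Since $d_L$ is nondecreasing, the right side of (S2) is minimized when $\pi-\pi_-$ is the length of $\{r\in(\pi_-,\pi_+):d_L(r)<\lambda\}$. Thus
$$\Psi_L(\lambda)=\min_{Q\in\mathcal Q}E_Q\{(Y_1-Y_0-\lambda)1(G=g)\}.$$
This is nonnegative exactly when $\Delta_g\ge\lambda$ for all $Q\in\mathcal Q$ with $Q(G=g)>0$. So $\Delta_g^L$ is the infimum over $\mathcal Q$, and by symmetry $\Delta_g^U$ is the supremum. By Proposition 1, these bounds and those on $\mathrm{pr}(G=g)$ are valid.

For sharpness, let $Q'$ be an admissible law that approximates $Q$ as in Theorem 1. The laws of $Y_z$ agree, so for every $c>0$,
$$|E_{Q'}\{Y_z1(G=g)\}-E_Q\{Y_z1(G=g)\}|\le c\varepsilon+2E\{|Y_z|1(|Y_z|>c)\}.$$
Hence admissible values of $\mathrm{pr}(G=g)$ and $\Delta_g$ approach their values under $Q$.

Finally, the law of $(\widetilde U,T)$ constructed in Section S1.3 does not depend on $Q$. Mixtures of the models built for two members of $\mathcal Q$ with the same $\varepsilon$ are therefore admissible. Along such mixtures $\Delta_g$ varies continuously, so every value strictly between the endpoints is attained. $\square$

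### S1.5 The proofs of Proposition 2 and Theorem 3

*Proof of Proposition 2.* Assumption 6 implies Assumption 4, so $\nu(T)$ is the same in all admissible models. Take any such model, and let $\nu_u$ be the profile of $\{U=u\}$. Then
$$\nu(T)=\sum_u\mathrm{pr}(U=u\mid T)\,\nu_u.$$
The $W$-margins of the $\nu_u$ are linearly independent, so the $\nu_u$ are the vertices of a simplex containing $\mathcal I$. Functions of $U$ correspond to affine functions on this simplex. Assumption 3 says that no nonzero affine function vanishes almost surely at $\nu(T)$ in either arm. Hence $\mathcal L$ is the affine hull of the $\nu_u$, and the model has the stated form.

Conversely, take any simplex as in the statement. Each $\Gamma(\nu_u)$ is nonempty by Lemma S1(i). The resulting model satisfies Assumption 2 and has the true single-world laws. The property of affine functions just noted depends only on $\nu(T)$, and gives Assumption 3. Taking the $W$-margin is injective on the linear span of $\mathcal L$, which gives Assumption 6. $\square$

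*Proof of Theorem 3.* Since $\mathcal I\subset\mathcal O$, the simplex $\mathcal I$ is an admissible choice. Let its vertices be $\nu_1^*,\dots,\nu_k^*$.

Take any admissible model, with vertices $\nu_v$ and laws $Q_v\in\Gamma(\nu_v)$. Write $\nu_u^*=\sum_v\beta_{uv}\nu_v$ with convex weights, and put $Q_u^*=\sum_v\beta_{uv}Q_v\in\Gamma(\nu_u^*)$. Uniqueness of barycentric coordinates gives
$$\mathrm{pr}(U=v\mid T)=\sum_u\mathrm{pr}(U^*=u\mid T)\,\beta_{uv}.$$
The model with $U^*$ and the laws $Q^*_u$ therefore has the same law of $(T,R)$.

Since the $Q_u^*$ can be chosen freely, the admissible laws of $R$ are exactly those allowed by a trial with covariates $(U^*,W)$. The first part of Section S1.4 applies to any covariates and gives the bounds.

In case (i), $\mathcal I$ is a segment. In case (ii), every vertex of the true simplex lies in the support of $\nu(T)$, so $\mathcal I$ is the true simplex. $\square$

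### S1.6 The proof of Theorem 4

*Step 1: a linear family of profiles.* Write $\xi\in\mathbb R^k$ as blocks $(m_i,x_i,y_i)$, $i\le N$, and coordinates $v_j$, $j\le M$. Define
$$\ell^0(m,x,y)=x+2y-2m,\qquad \ell^1(m,x,y)=2y-x-m.$$
With $m=1$, the function $\ell^\beta$ is nonpositive on $\Sigma^\beta$. On $\Sigma^{1-\beta}$, it equals $1$ at the vertex with $y=1$ and $-1$ at the other two vertices. Let $\ell_j(\xi)$ be the sum of $\ell^\beta(m_i,x_i,y_i)$ over the literals "$b_i=\beta$" in clause $j$, and let $n_j$ be the number of these literals.

Put $\theta=1/2-c_0$. Associate with $\xi$ the following pair of tables, in which all other cells are zero.

| Level of $W$ | $V_0=(1,1)$ | $V_0=(1,0)$ | $V_0=(0,0)$ | $V_1=(1,1)$ | $V_1=(1,0)$ |
|---|---|---|---|---|---|
| $(i,1)$ | $\theta x_i$ | $(1-\theta)x_i$ | $m_i-x_i$ | $y_i$ | $m_i-y_i$ |
| $(i,2)$ | 0 | 0 | $x_i$ | 0 | $x_i$ |
| $(i,3)$ | 0 | 0 | $y_i$ | 0 | $y_i$ |
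| $j$ | 0 | 0 | $2v_j-\ell_j$ | $v_j$ | $v_j-\ell_j$ |

The two tables have the same $W$-margin, which is an invertible linear function of $\xi$. They are nonnegative exactly on the cone
$$\mathcal C=\{\xi:\ 0\le x_i\le m_i,\ \ 0\le y_i\le m_i,\ \ v_j\ge\max(0,\ell_j)\ \text{ for all }i,j\}.$$
After normalization, each nonzero $\xi\in\mathcal C$ is a profile. Since $S_1=1$ throughout, monotonicity is automatic.

*Step 2: the observed law.* Consider the following vectors.

- $e_j$ is the unit vector for $v_j$.
- For each $i$, the vectors $\mathrm{left}_i$, $\mathrm{right}_i$, $\mathrm{top}_i$ and $\mathrm{bottom}_i$ have $m_i=1$ and $(x_i,y_i)$ equal to the corresponding point of Lemma S3. Their other blocks are zero, and all $v_j=1$.
- $f$ has every block equal to $(4,2,2)$, and $v_j=n_j-1$.

Assign to the $k$ levels of $A$ in arm $0$ the vectors $e_j$, $\mathrm{left}_i$, $\mathrm{top}_i$ and $\mathrm{bottom}_i$. In arm $1$, use $e_j$, $\mathrm{right}_i$, $\mathrm{top}_i$ and $\mathrm{bottom}_i$, but replace $\mathrm{bottom}_1$ by $f$. The difference $f-2\sum_i(\mathrm{top}_i+\mathrm{bottom}_i)$ lies in the span of the $e_j$, so each arm receives a basis of $\mathbb R^k$. Denote the vector assigned to $t$ by $\xi(t)$.

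Let $\tau=(1-2\sum_{i\ge1}c_i)/(5N)$. Give each $t$ the weight $\omega_t=\tau$, with two exceptions in arm $0$: $\mathrm{bottom}_1$ has weight $2\tau$, and $\mathrm{top}_i$ has weight $\tau+4c_i$. The total $\bar\xi=\sum_t\omega_t\xi(t)$ satisfies
$$\sum_i\bar x_i=1,\qquad \bar y_i-\bar m_i/2=c_i.\tag{S3}$$
Let $\mathrm{pr}(T=t,W,S,Y)$, for $t=(z,a)$, be proportional to the $V_z$-table of $\omega_t\xi(t)$. Step 3 shows that these entries are nonnegative. Both matrices $M_z$ are then invertible.

*Step 3: every satisfying assignment gives a model.* Let $b$ satisfy $F$. Take as generators the $e_j$ and, for each $i$, three further vectors. These have $m_i=1$, $(x_i,y_i)$ equal to a vertex of $\Sigma^{b_i}$, other blocks zero, and $v_j=\max(0,\ell_j)\in\{0,1\}$. The $k$ generators are linearly independent and lie in $\mathcal C$.

Each of the four named vectors of block $i$ is a convex combination of the three generators of that block, plus a nonnegative combination of the $e_j$. For $f$, note that
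$$(4,2,2)=(1,0,0)+(1,0,1)+2(1,1,\tfrac12)=(1,1,0)+(1,1,1)+2(1,0,\tfrac12).\tag{S4}$$
With these coefficients, the block generators contribute to $v_j$ the number of false literals in clause $j$. This is at most $n_j-1$, so $f$ also lies in the cone of the generators.

Normalize the generators to profiles, and use them as the classes of $U$. Each arm contains a basis, so the matrices $\mathrm{pr}(U\mid Z=z,A)$ are invertible. This gives an admissible model.

*Step 4: every model gives a satisfying assignment.* By Proposition 2, an admissible model corresponds to $k$ generators in $\mathcal C$ whose cone contains every $\xi(t)$.

All coordinates are nonnegative on $\mathcal C$. The expansion of $e_j$ therefore requires a generator proportional to $e_j$. The expansions of the four named vectors of block $i$ use only generators that vanish in all other blocks. At least three of these have $m_i>0$, because the four vectors span the block. This accounts for all $3N+M$ generators, so each block has exactly three.

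Scale these to have $m_i=1$. Their coordinates $(x_i,y_i)$ form a triangle as in Lemma S3, say $\Sigma^{b_i}$. The coefficients of the block generators in the expansion of $f$ are then those in (S4). Each false literal of clause $j$ forces $v_j\ge1$ at a generator with coefficient one. As $f$ has $v_j=n_j-1$, every clause has a true literal. Thus $b$ satisfies $F$.

*Step 5: the value of the effect.* Always-takers occur only at the levels $W=(i,1)$. For a generator of block $i$, they have mass $x_i\in\{0,1\}$, so $S_0$ is constant at this level. The mass of $\{G=ss,Y_1=1\}$ is therefore $x_iy_i$, whichever law in $\Gamma$ is chosen. At all three vertices of $\Sigma^{b_i}$,
$$x_iy_i=x_i/2+b_i(y_i-m_i/2).$$
The right side is linear in $\xi$. Summing over the generators with their weights and using (S3) gives
$$E(Y_1\mid G=ss)=\tfrac12+\sum_ic_ib_i,\qquad E(Y_0\mid G=ss)=\theta.$$
This proves (4). The construction uses polynomially many rational operations on numbers of polynomial size. $\square$

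### S1.7 The proof of Theorem 5

(i) For the set $\{d_0<\dots<d_N\}$, take $c_0=d_0$ and $c_i=d_i-d_{i-1}$, with clauses "$b_i=1$ or $b_{i+1}=0$" for $i<N$. For a single point, take $N=1$ and $c_1=0$.

(ii) Given an instance of 3-SAT in variables $b_2,\dots,b_N$, add the literal "$b_1=0$" to every clause. The new formula $F$ is satisfiable. It has a satisfying assignment with $b_1=1$ exactly when the original instance is satisfiable. Apply Theorem 4 with $c_0=-1/5$, $c_1=2/5$ and all other $c_i=0$.

(iii) Use the same $F$, but change the tables at the level $W=(1,2)$. Give this level total mass $x_1+4m_1$ and set $Y_0=Y_1=0$ there. Put mass $2m_1$ on $S_0=1$ and mass $2m_1-\ell^1(m_1,x_1,y_1)$ on $S_1=1$.

The tables are still nonnegative exactly on $\mathcal C$, and the $W$-margin is still invertible. Steps 3 and 4 of Section S1.6 are therefore unchanged when Assumption 1 is not imposed.

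By Lemma S1(i), a profile now admits a monotone law exactly when $\ell^1(m_1,x_1,y_1)\le0$. Every $\xi(t)$ satisfies this, so (3) holds. All generators satisfy it exactly when $b_1=1$. Hence a monotone admissible model exists exactly when the original instance is satisfiable.

(iv) Let $P_0$ be the law in Theorem 4. Near $P_0$ the matrices $M_z$ are invertible. The admissible models are then exactly the models with $k$ classes that reproduce the observed law and satisfy Assumption 2, and Assumption 1 if it is imposed.

Models with $k$ classes form a compact set. Any limit of admissible models for laws tending to $P_0$ is admissible for $P_0$, and has $\mathrm{pr}(G=ss)>0$. Hence, on some open neighborhood $\mathcal N$ of $P_0$, every admissible value of $\Delta_{ss}$ is within $\varepsilon$ of (4).

For the other direction, fix one model for each satisfying assignment. In each, replace $T$ by a uniform draw with probability $\eta$. Independently, with probability $\eta$, replace $R$ by a uniform draw from its values with $S_1\ge S_0$. This preserves Assumptions 1 and 2. The models had the same single-world laws, so the perturbed models share an observed law $P_\eta$. For small $\eta$, this law lies in $\mathcal N$ and each effect changes by less than $\varepsilon/2$.

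Consider one perturbed model, and let $X$ be its matrix $\mathrm{pr}(W\mid U)$. All its probabilities $\mathrm{pr}(U=u\mid T=t)$ are positive, and its laws of $R$ given $U$ are positive at every monotone value.

Take an observed law near $P_\eta$, with matrices $M_z$ and tables $H_z=\mathrm{pr}(W,S,Y\mid Z=z,A)$. Set
$$\mathrm{pr}(U\mid Z=z,A)=M_zX^{-1},\qquad \mathrm{pr}(W,V_z\mid U)=XM_z^{-1}H_z.$$
These matrices reproduce the observed law, depend continuously on it, and give $W$-margin $X$ for both $z$.

By Lemma S1(i), the margins of monotone measures contain an open subset of the space of pairs of tables with a common $W$-margin. The linear map from signed monotone measures to such pairs is therefore onto. So a small correction to each law of $R$ given $U$ produces the new margins, and positivity is preserved. On a small enough neighborhood of $P_\eta$, every point of (4) is thus within $\varepsilon$ of an admissible value. $\square$

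### S1.8 The proof of Proposition 3

(i) In an admissible model, let $N_z=\mathrm{pr}(U\mid Z=z,A)$ and $X=\mathrm{pr}(W\mid U)$. Then $M_z=N_zX$, so $N_1=BN_0$. This gives (5), and also the condition in (ii).

Conversely, (5) makes $Q(R\in\cdot\mid T=t)$ a linear function of $\mathrm{pr}(W\mid T=t)$, and hence of $\nu(t)$. If $\mathcal I$ is a simplex, its vertices are $\nu(t_1),\dots,\nu(t_k)$ for some values $t_u$. Then $Q$ is obtained from Proposition 2 with the laws $Q(R\in\cdot\mid T=t_u)$.

(ii) Multiply the assumed linear relations by $\mathrm{pr}(R\in\cdot\mid U)$ and take expectations. This gives (5) with some matrix, and the $W$-margin shows that this matrix is $B$. Since $B$ is invertible, (5) determines the law of $(W,V_z)$ in arm $1-z$ from the observed law. The true model also satisfies (5), so the single-world laws are the true ones, and the law lies in $\mathcal Q_{\rm lin}$.

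Conversely, given $Q\in\mathcal Q_{\rm lin}$, take $U=R$. Assumption 2 holds trivially, and the required linear relations follow from (5) by Bayes' rule. $\square$

## S2 Details of the numerical illustration

Table 1 uses the tables of Section S1.6 with $N=1$, $M=0$ and $\theta=5/8$. Arm $0$ has $(m,x,y)=(16,0,8)$, $(64,32,48)$ and $(16,8,4)$. Arm $1$ has $(16,16,8)$, $(64,32,48)$ and $(16,8,4)$. These are multiples of the four vectors of Lemma S3, with $\bar x=96$ and $\bar y-\bar m/2=24$.

By Lemma S3 and Step 5 of Section S1.6, the mass of $\{G=ss,Y_1=1\}$ is $48$ or $72$. Hence $\Delta_{ss}=\pm1/8$.

Over $\mathcal Q$, this mass is $0$ and $8$ in the two subgroups with $A=1$. It ranges over $[16,32]$ in each subgroup with $A=2$, and over $[0,4]$ in each subgroup with $A=3$. The total ranges over $[40,80]$, which gives $[-5/24,5/24]$.

Over $\mathcal Q_{\rm lin}$, the mass must be linear in $(m,x,y)$. The subgroups with $A=1$ force the form $x/2+\gamma(y-m/2)$, and the others force $0\le\gamma\le1$. Both extremes are admissible, which gives $[-1/8,1/8]$.
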